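# The Minimax Sample Complexity of Representation Learning from Videos in Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many action-free videos are needed to pre-train a state decoder for reinforcement learning in a Block MDP. Misra, Saran, Xie, Lamb and Langford (2024) proved that polynomially many suffice, given coverage $\eta$, a margin $\beta$, a decoder class $\Phi$, and a second function class that models the dynamics. We show that the second class is unnecessary and that, under a weaker margin condition, the optimal number of videos is
$$\Theta\left(\frac1\eta\left[\frac{\Lambda}{\beta^2}+\frac{\sqrt{S\Lambda}}{\beta^2}+\frac{S^{2/3}\Lambda^{1/3}}{\beta^{4/3}}\right]\right),$$
where $S$ is the number of latent states per time step. Here $\Lambda=\ln(|\Phi|/\delta)/\vartheta$ for decoding error $\vartheta$, and $\Lambda=H\ln(|\Phi|/\delta)/\varepsilon$ for an $\varepsilon$-optimal downstream policy at horizon $H$, with failure probability $\delta$. Under mild conditions on the parameters, the upper and lower bounds agree up to an absolute constant. In particular, the dependence of the number of videos on $\varepsilon$ drops from $\varepsilon^{-4}$ to $\varepsilon^{-1}$.

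## 1 Introduction

Pre-training on video moves the cost of learning to perceive from online interaction to passive data. One learns a decoder from recorded frames, freezes it, and runs reinforcement learning (RL) on its output. Misra et al. (2024) justified this procedure for Block MDPs. Their main theorem shows that forward modeling and temporal contrastive learning recover the latent state, after which the number of online episodes does not depend on the decoder class.

Their bound on the number of videos is a polynomial of high degree. It also requires a realizable model class, such as a class $\mathcal F$ of generative models for future frames. *How many videos does the problem itself require? Is a model of the dynamics needed at all?* We answer both questions.

Our first result is an estimator that uses only the decoder class. Suppose a candidate decoder gives two frames the same label. If it is correct, the frames can be swapped between their videos without changing the distribution of the data. If it is wrong, the true decoder can detect the difference from other frames of the two videos. We select the candidate against which no other decoder collects much evidence.

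Our second result is a downstream algorithm that tolerates decoding error of order $\varepsilon/H$. The earlier analysis needs the decoder to make no mistake during the entire online phase. Our third result is a matching lower bound, for both decoding and control, against every method that outputs a compact frozen encoder.

The table compares numbers of videos, omitting constants. In it, $|\mathcal S|$ is the total number of states, $L_{\mathcal F}=\ln(|\mathcal F||\Phi|/\delta)$, $L_\Phi=\ln(|\Phi|/\delta)$, and $n_{\rm samp}\gtrsim\varepsilon^{-2}$ is the sample complexity of tabular RL. Our rows show the regime $\Lambda\ge S$, under the parameter conditions of Section 4.2.

| | Decoding error $\vartheta$ | $\varepsilon$-optimal policy |
|---|---|---|
| Misra et al. (2024) | $\dfrac{\lvert\mathcal S\rvert^6H^4L_{\mathcal F}}{\eta^4\beta^2\vartheta^2}$ | $\dfrac{\lvert\mathcal S\rvert^6H^6L_{\mathcal F}}{\eta^4\beta^2}\left(\dfrac{H^2}{\varepsilon^2}+\dfrac{n_{\rm samp}^2}{\delta^2}\right)$ |
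| Upper bound (Theorems 1, 2) | $\dfrac{L_\Phi}{\eta\beta^2\vartheta}$ | $\dfrac{HL_\Phi}{\eta\beta^2\varepsilon}$ |
| Lower bound (Theorem 3) | $\dfrac{L_\Phi}{\eta\beta^2\vartheta}$ | $\dfrac{HL_\Phi}{\eta\beta^2\varepsilon}$ |

We know of no earlier improvement of the first row. Later work on action-free data treats exogenous noise using datasets from several identified policies (Levine et al., 2025; Rudolph et al., 2026). The sharp decoding rates of Jedra et al. (2023) use action labels and require more transitions than there are observations. Technically, the closest work is that of Gerber, Han and Polyanskiy (2023) on testing by classification, whose frequency-comparison classifier we use. Appendix A gives further credits.

## 2 Preliminaries and Overview

**Mathematical Notation.** We write $[m]=\{1,\dots,m\}$, $\operatorname{sign}(0)=0$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants, which may change between statements. All sets of observations and labels are countable.

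**Block MDPs.** At step $t$ the environment is in a latent state $s_t\in\mathcal S_t$ and emits a frame $x_t\sim q(\cdot\mid s_t)$. The agent takes one of $A$ actions, receives reward $R(s_t,a_t)\in[0,1]$, and moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$. Each frame $x$ is emitted by exactly one state $\phi^\star(x)$ and displays its time step. The value $V(\pi)$ is the expected reward over $H$ steps, and $V^\star$ is the optimal value. It is attained by a deterministic policy on latent states.

**Videos.** A video is a sequence $(x_1,\dots,x_{\bar H})$ with $\bar H\ge\max\{H,2\}$. Misra et al. take $\bar H=H+K$ in order to look $K$ steps ahead. We let $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, with unreachable states removed, and assume $|\mathcal S_t|\le S$ for all $t\le\bar H$.

**Decoders.** We are given a finite class $\Phi$ of maps from frames to labels. Labels record the time step. Each decoder uses at most $|\mathcal S|$ labels on the first $H$ steps, as in the earlier theorem. We measure accuracy by
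$$\operatorname{err}(\phi)=\min_{\alpha\text{ injective}}\ \sum_{s\in\mathcal S}\mathbb P_{x\sim q(\cdot\mid s)}\big(\phi(x)\neq\alpha(s)\big).$$
This sum over all states and steps dominates the per-state error bounded by Misra et al.

**Problem Statement.** From $n$ iid videos we learn a decoder $\hat\phi$. An online algorithm then observes rewards and the labels $\hat\phi(x_h)$. We seek the smallest $n$ that gives, with probability $1-\delta$, either $\operatorname{err}(\hat\phi)\le\vartheta$ or an $\varepsilon$-optimal policy. The number of online episodes must not depend on $\Phi$.

## 3 Representation Learning by Matching Frames

The estimator takes lower bounds $\eta$ and $\beta$ on the coverage and margin defined in Section 4.1. Set
$$N=\lfloor n\eta/16\rfloor,\qquad \Gamma=\frac{N\beta^2}{N\beta+\sqrt{NS}+S}.$$
Split the videos into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\lfloor n/3\rfloor$. Empty averages are zero, and ties are broken by a fixed rule.

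**Learning Witnesses.** Fix $\psi\in\Phi$. For each label $\ell$ of $\psi$ at a step $h\le H$, draw an independent $K_\ell\sim\mathrm{Poisson}(N)$. Take the first $K_\ell$ videos of $\mathcal D_1$ in which $\ell$ occurs, or all of them if there are fewer. Let $U_\ell(y)$ count those in which the label $y$ also occurs. For distinct labels $\ell,\ell'$ at step $h$, define
$$f_{\ell,\ell'}(y)=\operatorname{sign}\big(U_\ell(y)-U_{\ell'}(y)\big).$$

**Choosing Where to Look.** For each $t\ne h$, average $f_{\ell,\ell'}(\psi(x_t))$ over the videos of $\mathcal D_2$ containing $\ell$, and subtract its average over those containing $\ell'$. Let $t(\ell,\ell')=t(\ell',\ell)$ maximize this difference. The *witness* is the following function of a video $v=(x_1,\dots,x_{\bar H})$:
$$g^\psi_{\ell,\ell'}(v)=f_{\ell,\ell'}\big(\psi(x_{t(\ell,\ell')})\big).$$
It satisfies $|g^\psi_{\ell,\ell'}|\le1$ and $g^\psi_{\ell',\ell}=-g^\psi_{\ell,\ell'}$.

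**Matching.** Fix $\phi,\psi\in\Phi$ and $h\le H$. Join two videos of $\mathcal D_3$ if their frames at step $h$ have equal $\phi$-labels and different $\psi$-labels. Shuffle the videos uniformly, independently for each step, and compute a maximal matching greedily in that order.

A matched pair $(v,v')$ with $\psi$-labels $(\ell,\ell')$ scores $g^\psi_{\ell,\ell'}(v)-g^\psi_{\ell,\ell'}(v')$. Let $G(\phi,\psi)$ be the total score and $M(\phi,\psi)$ the number of pairs, both summed over $h\le H$. We return
$$\hat\phi\in\arg\min_{\phi\in\Phi}\ \max_{\psi\in\Phi}\Big\{G(\phi,\psi)-\frac{\Gamma}{16}M(\phi,\psi)\Big\}.\tag{1}$$

## 4 How Many Videos Does Pre-training Need?

This section states the results and outlines the arguments. Complete proofs are in Appendix B.

### 4.1 Upper Bounds for Decoding and Downstream RL

**Assumption 1 (Data Collection).** The video distribution $D$ comes from a mixture of policies that depend on frames only through their latent states. Every $s\in\mathcal S$ is visited with probability at least $\eta$.

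**Justification for Assumption 1.** This is the data assumption of Misra et al. Besides coverage, we use only the following consequence: given the latent path, the frames are independent with laws $q(\cdot\mid s_t)$. The latent path need not be Markov.

**Assumption 2 (Realizability).** Some $\phi^\circ\in\Phi$ equals $\phi^\star$ up to renaming of labels.

**Justification for Assumption 2.** On the first $H$ steps, this follows from the realizability and margin assumptions of Misra et al. If $\bar H>H$, we also ask that $\phi^\circ$ decode the extra frames, which they handle through their model class. We assume no such class.

**Assumption 3 (Margin).** For each $h\le H$ and distinct $s,s'\in\mathcal S_h$, there is a step $t\neq h$ with
$$\mathrm{TV}\big(D(s_t=\cdot\mid s_h=s),\,D(s_t=\cdot\mid s_h=s')\big)\ge\beta .$$

**Justification for Assumption 3.** Emissions have disjoint supports, so replacing $s_t$ by $x_t$ leaves this distance unchanged. The forward margin $\beta_{\rm for}$ of Misra et al. averages it over future steps. Hence Assumption 3 holds with $\beta=\beta_{\rm for}$, which by their Theorem 2 is at least their contrastive margin. Our condition lets each pair use its best step, including a past one. It can therefore hold when both of their margins are zero.

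Define
$$\mathsf n(\Lambda)=\frac1\eta\left[\frac{\Lambda}{\beta^2}+\frac{\sqrt{S\Lambda}}{\beta^2}+\frac{S^{2/3}\Lambda^{1/3}}{\beta^{4/3}}\right],\qquad L=\ln\frac{S\bar H|\Phi|}{\delta}.$$

**Theorem 1 (Decoding).** *Let Assumptions 1–3 hold, and let $\vartheta\in(0,1)$ and $\delta\in(0,1/2)$. If $n\ge C\,\mathsf n(L/\vartheta)$, then the decoder (1) satisfies $\operatorname{err}(\hat\phi)\le\vartheta$ with probability at least $1-\delta$.*

When $\phi=\phi^\circ$, matched frames are exchangeable and the score is centered. When $\psi=\phi^\circ$, each matched pair is a mistake of $\phi$ and contributes order $\Gamma$ on average. In both cases the fluctuations scale with $\sqrt M$. Thus $\hat\phi$ makes only $O(L/\Gamma^2)$ mistakes on all frames of $\mathcal D_3$ together.

For constant $\beta,\vartheta$ and $L\le S$, the theorem needs $O(S^{2/3}L^{1/3})$ visits per state. Estimating even one latent transition distribution in total variation takes order $S$ visits in the worst case. So the decoder can be learned from too little data to learn the dynamics.

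**Theorem 2 (Downstream RL).** *Let Assumptions 1–3 hold, and let $\varepsilon\in(0,H)$ and $\delta\in(0,1/2)$. In each case below, the online phase returns a policy $\hat\pi$ on labels such that $V^\star-V(\hat\pi\circ\hat\phi)\le\varepsilon$ with probability at least $1-\delta$.*

*(a) We have $n\ge C\,\mathsf n(HL/\varepsilon)$, and run the algorithm of Appendix B.2 for $\tilde O(S^4AH^5/\varepsilon^2)$ episodes. This number does not depend on $\Phi$, $\eta$ or $\beta$.*

*(b) We have $n\ge C\,\mathsf n\big(L(H/\varepsilon+n_{\rm samp}/\delta)\big)$, and run any tabular algorithm that is $(\varepsilon/2,\delta/4)$-PAC with $n_{\rm samp}$ episodes.*

Part (a) uses the optimal number of videos. Part (b) keeps the online phase of Misra et al. unchanged and reduces only the pre-training cost.

Part of the improvement is available for forward modeling itself, by a short argument.

**Proposition 1 (Forward Modeling).** *Under the assumptions of Theorem 1 of Misra et al., their forward modeling decoder has*
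$$\operatorname{err}(\hat\phi)\le \frac{CH\ln(|\mathcal F||\Phi|/\delta)}{n\eta\beta_{\rm for}^2}$$
*with probability at least $1-\delta$, whenever the right side is below one.*

Theorem 1 goes further by removing $\mathcal F$ and the factor $H$, and by weakening the margin.

### 4.2 No Method Can Use Fewer Videos

**Theorem 3 (Lower Bound).** *Let $S\ge6$, $\bar H\ge H\ge4$, $\eta\le1/(4S)$, $\beta\le1/4$, $\delta<1/4$ and $d\ge256$. There is a class $\Phi$ of size $d$ with the following property. Consider any randomized learner that maps $n$ videos to an encoder, not necessarily in $\Phi$, with at most $e^{\sqrt d/8}$ values on the first $H$ steps.*

*(a) If $\vartheta<1/4$ and $n\le c\,\mathsf n(\ln(d/\delta)/\vartheta)$, then on some instance, with probability greater than $\delta$, every injective assignment of labels leaves a state with error greater than $\vartheta$.*

*(b) If $\varepsilon<H/8$ and $n\le c\,\mathsf n(H\ln(d/\delta)/\varepsilon)$, then on some instance, with probability greater than $\delta$, every policy that sees frames only through the encoder is more than $\varepsilon$-suboptimal.*

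*The instances have two actions and satisfy Assumptions 1–3 with a single Markov data policy.*

Part (b) covers history-dependent policies and any amount of online interaction. When $\bar H\ge H+K$, the instances also have $\beta_{\rm for}\ge\beta$, so the stronger margin condition does not make the problem easier.

Suppose $|\Phi|\ge\max\{S\bar H,5000\}$. Then $L\le2\ln(|\Phi|/\delta)$ and $|\mathcal S|\le e^{\sqrt{|\Phi|}/8}$. In the parameter range of Theorem 3, Theorems 1 and 2(a) therefore use the optimal number of videos up to an absolute constant. The condition on $\eta$ is mild, since covering $S$ states at one step already forces $\eta\le1/S$.

In the hard instances, two rarely visited states call for opposite actions. They occasionally emit a long bit string in which one unknown coordinate reveals the state. The learner must find this coordinate from the next frame, whose distribution is also unknown.

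## 5 Conclusion

We have characterized the number of videos needed to pre-train a frozen decoder in a Block MDP, and shown that a decoder class alone attains it. The result is statistical: computing (1) directly takes $|\Phi|^2$ comparisons, and we do not claim an efficient implementation of the planner in Theorem 2(a). We also leave open whether one algorithm can use the optimal numbers of videos and of online episodes simultaneously. Exogenous noise is outside our setting, and the impossibility result of Misra et al. continues to apply there.

# Appendix

## A Additional Related Work

**Decoding in Block MDPs.** Du et al. (2019) and Misra et al. (2020) learn decoders from action-labeled interaction. Jedra et al. (2023) obtain nearly optimal error rates without a decoder class, for a fixed number of latent states and nearly uniform emissions. Distinguishing states by both incoming and outgoing transitions appears in the latter two papers.

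**Action-Free Data.** Levine et al. (2025) give finite-sample guarantees under exogenous noise, assuming deterministic latent dynamics and two sufficiently different agents. Rudolph et al. (2026) prove population-level recovery by predicting policy identity. Our setting has a single dataset without policy labels.

**Distribution Testing.** The quantity $\eta\,\mathsf n(\ln(1/\delta))$ is the sample complexity of two-sample testing on $S$ symbols (Chan et al., 2014; Diakonikolas et al., 2021). The same three regimes occur in likelihood-free testing (Gerber and Polyanskiy, 2024). Lemma 1 below is a version of Proposition 2 of Gerber et al. (2023); we include a proof but do not claim the statement. Our hard instances use the random signs of Paninski (2008) and the masking by heavy symbols of Batu et al. (2000). The additional difficulty here is that neither the sample to which a frame belongs nor the symbol that follows it is observed.

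**Other Tools.** Objective (1) follows the pairwise selection rules of Devroye and Lugosi (2001). Exchangeability within cells underlies local permutation tests (Kim et al., 2022), and Lemma 3 uses the permutation martingale of Maurey (1979). The leading term of our rate parallels classification under bounded noise (Massart and Nédélec, 2006). Optimism with doubling updates follows Jaksch et al. (2010).

## B Proofs of Theoretical Statements

### B.1 Upper Bound for the Matching Estimator

We identify the labels of $\phi^\circ$ with latent states. Since
$$\frac1{N\Gamma^2}\le3\left(\frac1{N\beta^2}+\frac S{N^2\beta^4}+\frac{S^2}{N^3\beta^4}\right)$$
and $\Gamma\le1$, the hypothesis of Theorem 1 gives
$$N\ge N\Gamma^2\ge C_0L/\vartheta,\tag{2}$$
where $C_0$ can be made any absolute constant by enlarging $C$.

**Lemma 1 (Frequency Comparison).** *Let $P,Q$ be distributions on at most $S$ symbols with $\mathrm{TV}(P,Q)\ge\beta$. Let $U_y\sim\mathrm{Poisson}(NP(y))$ and $U'_y\sim\mathrm{Poisson}(NQ(y))$ all be independent. Then*
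$$\mathbb P\Big(\sum_y(P(y)-Q(y))\operatorname{sign}(U_y-U'_y)\le\Gamma/2\Big)\le e^{-N\Gamma^2/12800}.$$

*Proof.* Fix $y$, and write $p=P(y)$ and $p'=Q(y)$. Symbols with $p=p'$ contribute zero, so by symmetry assume $\Delta=p-p'>0$. Put
$$Z=U_y-U'_y,\quad X=\Delta\operatorname{sign}Z,\quad r=\sqrt{1+N(p+p')},\quad z=\min\{1,N\Delta/r\}.$$

For $k>0$ we have $\mathbb P(Z=-k)=(p'/p)^k\,\mathbb P(Z=k)\le\mathbb P(Z=k)$. Hence, for every $\omega$, the characteristic function of $Z$ gives
$$\mathbb E\operatorname{sign}Z\ge\mathbb E\sin(\omega Z)=e^{-N(p+p')(1-\cos\omega)}\sin(N\Delta\sin\omega).$$
Choose $\omega\in[0,\pi/2]$ with $\sin\omega=\min\{1/r,1/(N\Delta)\}$. Using $1-\cos\omega\le\sin^2\omega$, we get $\mathbb EX\ge\Delta e^{-1}\sin z\ge0.3\Delta z$.

We claim that for all $\lambda>0$,
$$\mathbb Ee^{-\lambda X}\le\exp\big(-0.3\lambda\Delta z+16\lambda^2(p+p')/N\big).\tag{3}$$
Let $a=N\Delta^2/(2(p+p'))$. If $a\le3$, Hoeffding's lemma gives (3), because $\Delta^2/2\le3(p+p')/N$. If $a>3$, the Chernoff bound $\mathbb P(Z\le0)\le e^{-N(\sqrt p-\sqrt{p'})^2}\le e^{-a}$ gives
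$$\mathbb Ee^{-\lambda X}\le e^{-\lambda\Delta}\big[1+e^{-a}(e^{2\lambda\Delta}-1)\big].$$
When $2\lambda\Delta\le a/2$, the bracket is at most $1+2\lambda\Delta e^{-a/2}\le e^{\lambda\Delta/2}$. Otherwise it is at most $e^{2\lambda\Delta}\le e^{8\lambda^2\Delta^2/a}=e^{16\lambda^2(p+p')/N}$. This proves (3).

Now let $\Delta_y=|P(y)-Q(y)|$ and $\tau=\mathrm{TV}(P,Q)$. By Cauchy–Schwarz,
$$\sum_y\Delta_yz_y\ge\sum_y\frac{N\Delta_y^2}{r_y+N\Delta_y}\ge\frac{4N\tau^2}{\sqrt{S(S+2N)}+2N\tau}\ge2\Gamma .$$
Multiplying (3) over $y$ yields $\mathbb Ee^{-\lambda\sum_yX_y}\le e^{-0.6\lambda\Gamma+32\lambda^2/N}$. Apply Markov's inequality with $\lambda=N\Gamma/640$. ∎

Let $I_s$ be the set of videos in $\mathcal D_3$ that visit $s$. For a function $g$ of a video, let $\bar g(s)$ be its average over $I_s$. Let $\mathcal H$ consist of $\mathcal D_1$, $\mathcal D_2$, the Poisson variables, and the latent paths of $\mathcal D_3$. Given $\mathcal H$, all witnesses are fixed and all frames of $\mathcal D_3$ are independent.

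**Lemma 2 (The True Witnesses Separate States).** *With probability at least $1-\delta/2$, we have $|I_s|\ge2N$ for all $s\in\mathcal S$, and*
$$\bar g^{\phi^\circ}_{s,s'}(s)-\bar g^{\phi^\circ}_{s,s'}(s')\ge\Gamma/4$$
*for all distinct $s,s'\in\mathcal S$ at the same step. This event is determined by $\mathcal H$.*

*Proof.* Each part contains at least $4N$ visits to each state in expectation. By Chernoff bounds, it contains fewer than $2N$ with probability at most $e^{-N/2}$. Also $\mathbb P(K_s>2N)\le e^{-N/3}$. We exclude these events.

For distinct $s,s'\in\mathcal S_h$ and $t\ne h$, put
$$a_t=\mathbb E_D[f_{s,s'}(s_t)\mid s_h=s]-\mathbb E_D[f_{s,s'}(s_t)\mid s_h=s'].$$
Let $t^\star$ be the step supplied by Assumption 3. Extend $\mathcal D_1$ to an infinite iid sequence. The videos visiting $s$ and those visiting $s'$ form independent iid sequences. The counts of $s_{t^\star}$ in their first $K_s$ and $K_{s'}$ members have the law in Lemma 1. Outside the excluded events, these are the estimator's counts. Thus $a_{t^\star}\ge\Gamma/2$, except with additional probability $e^{-cN\Gamma^2}$.

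For either of $\mathcal D_2,\mathcal D_3$, condition on $f_{s,s'}$ and on that part's states at step $h$. By Hoeffding's inequality, the empirical version of $a_t$ is within $\Gamma/16$ of $a_t$, except with probability $4e^{-cN\Gamma^2}$.

There are at most $(S\bar H)^2$ triples $(s,s',t)$. By (2), all the bounds above hold together with probability at least $1-\delta/2$. The selected step then has $a_t\ge\Gamma/2-2\Gamma/16$. Its empirical value on $\mathcal D_3$ is at least $\Gamma/2-3\Gamma/16\ge\Gamma/4$. ∎

Define $\bar G(\phi,\psi)$ by letting a matched pair with $\psi$-labels $(\ell,\ell')$ and true states $(s,s')$ score $\bar g^\psi_{\ell,\ell'}(s)-\bar g^\psi_{\ell,\ell'}(s')$.

**Lemma 3 (Concentration of the Score).** *For fixed $\phi,\psi$ and every $\lambda\in\mathbb R$,*
$$\mathbb E\big[\exp\big(\lambda(G-\bar G)-16\lambda^2M\big)\,\big|\,\mathcal H\big]\le1.$$

*Proof.* We condition on $\mathcal H$ throughout. At step $h$, give a matched video the *role* $(\ell,\ell')$, consisting of its own $\psi$-label and its partner's. Unmatched videos get an empty role. By antisymmetry of the witnesses, $G-\bar G$ is the sum, over steps and matched videos $v$, of
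$$g^\psi_{\ell,\ell'}(v)-\bar g^\psi_{\ell,\ell'}(s),$$
where $(\ell,\ell')$ and $s$ are the role and state of $v$ at that step. Let $E_h^+$ collect the terms at step $h$ with $t(\ell,\ell')>h$, and let $E_h^-$ collect the others. Let $M_h$ be the size of the matching at step $h$.

The roles at step $h$ depend only on that step's frames and shuffle, so they are independent of all other steps. The frames within each $I_s$, $s\in\mathcal S_h$, are iid, and the shuffle is uniform. Hence the law of the roles is invariant under permutations within these sets.

Condition on the later steps and on the multiset of roles in each $I_s$. This fixes $M_h$ and the values of all witnesses that look forward from step $h$. The roles are now arranged uniformly within each $I_s$, independently across $s$. In particular, $E_h^+$ has mean zero.

List the at most $2M_h$ nonempty roles with multiplicity, and reveal their recipients one at a time. For two possible recipients of the next role, transposing them is a measure-preserving bijection between the remaining arrangements. It changes at most two terms of $E_h^+$, each by at most $2$. Each increment of the Doob martingale therefore lies, conditionally, in an interval of length $4$. Hoeffding's lemma gives
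$$\mathbb E\big[e^{\lambda E_h^+-4\lambda^2M_h}\,\big|\,\text{steps after }h\big]\le1.$$

The pair $(E_h^+,M_h)$ depends only on steps $h$ and later. Integrating out steps $1,2,\dots,H$ in order gives $\mathbb Ee^{\lambda\sum_hE_h^+-4\lambda^2M}\le1$. Reversing time gives the same bound for $\sum_hE_h^-$. Apply both bounds at $2\lambda$ and use Cauchy–Schwarz. ∎

**Proof of Theorem 1.** Condition on $\mathcal H$ in the event of Lemma 2. Let $u=\ln(16|\Phi|^2/\delta)\le CL$.

*Step 1: the matching is small.* Apply Lemma 3 with $\lambda=\pm\Gamma/256$. With probability at least $1-\delta/8$, all pairs $\phi,\psi$ satisfy
$$|G-\bar G|\le\Gamma M/16+256u/\Gamma .$$
If $\phi=\phi^\circ$, matched frames share a state, so $\bar G=0$. The minimum in (1) is therefore at most $256u/\Gamma$. If $\psi=\phi^\circ$, Lemma 2 gives $\bar G\ge\Gamma M/4$. Writing $\hat M=M(\hat\phi,\phi^\circ)$, we obtain
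$$\Gamma\hat M/8-256u/\Gamma\le256u/\Gamma .$$
Thus $\hat M\le4096u/\Gamma^2$. By (2), both $\hat M$ and $u$ are at most $\vartheta N/100$.

*Step 2: labels correspond to states.* Consider the matchings for $(\hat\phi,\phi^\circ)$. By maximality, unmatched frames from different states have different $\hat\phi$-labels. Every state has an unmatched frame, since $2N>2\hat M$. There are at most $|\mathcal S|$ labels. Hence all unmatched frames of a state $s$ carry a single label $\alpha(s)$, and $\alpha$ is injective.

*Step 3: generalization.* For $\phi\in\Phi$, let $\alpha_\phi(s)$ be a most likely label under $q(\cdot\mid s)$. Let $e_\phi(s)$ be the probability of any other label, and put $e_\phi=\sum_se_\phi(s)$.

For each $s$, select its frames in the first $2N$ videos of $I_s$ and group them into $N$ fixed pairs. Over all states, let $Z_\phi$ count the pairs whose two $\phi$-labels differ. Let $W_\phi$ count the selected frames whose label is not $\alpha_\phi(s)$. Two independent labels from $s$ differ with probability at least $e_\phi(s)$. Therefore $\mathbb EZ_\phi\ge Ne_\phi$ and $\mathbb EW_\phi=2Ne_\phi$.

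A sum $X$ of independent Bernoulli variables satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^{X}\le e^{2\mathbb EX}$. So with probability at least $1-\delta/8$, every $\phi$ satisfies
$$Ne_\phi\le2Z_\phi+2u,\qquad W_\phi\le4Ne_\phi+u.$$
By Step 2, each pair counted by $Z_{\hat\phi}$ contains a matched frame, so $Z_{\hat\phi}\le2\hat M$. It follows that $e_{\hat\phi}\le0.06\,\vartheta$ and $W_{\hat\phi}\le N/4$.

Since $W_{\hat\phi}+2\hat M<2N$, each state $s$ has a selected frame that is unmatched and has label $\alpha_{\hat\phi}(s)$. Hence $\alpha_{\hat\phi}=\alpha$ is injective, and $\operatorname{err}(\hat\phi)\le e_{\hat\phi}\le\vartheta$. ∎

### B.2 Downstream RL with an Imperfect Decoder

Suppose $\operatorname{err}(\hat\phi)\le\vartheta<1$. The minimizing $\alpha$ is then a time-preserving bijection from $\mathcal S$ to the labels of the first $H$ steps, so we identify labels with states. An episode visits each state at most once. Under any policy, it therefore contains a wrong label with probability at most $\vartheta$.

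**Proof of Theorem 2(b).** Apply Theorem 1 with failure probability $\delta/2$ and
$$\vartheta=\min\{\varepsilon/(2H),\ \delta/(4n_{\rm samp})\}.$$
Couple the runs of the tabular algorithm on labels and on true states. They agree except with probability $n_{\rm samp}\vartheta\le\delta/4$. The run on true states returns an $\varepsilon/2$-optimal policy except with probability $\delta/4$. Executing that policy through $\hat\phi$ loses at most $H\vartheta\le\varepsilon/2$. ∎

For part (a), wrong labels do occur during learning, and the label process is not Markov. We give all states one shared error budget.

**Setup.** Replace each reward by a Bernoulli bit with that mean. Add an exactly observed start state at step $0$, with zero reward, and a terminal state after step $H$. Sums over $s$ below range over the $S_+=|\mathcal S|+1$ nonterminal states.

The *outcome* of a step is the reward bit and the next label. A *model* $\mathsf M$ specifies an outcome distribution $\mathsf M_{s,a}$ for each pair $(s,a)$, with zero reward at step $0$. It is a tabular MDP, with values $V_{\mathsf M}$. For a deterministic policy $\pi$ on labels, run in the real environment, let $P^\pi_s(o)$ be the probability of seeing label $s$ followed by outcome $o$. Put $d^\pi_s=\sum_oP^\pi_s(o)$.

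**Algorithm.** Let $\kappa=\vartheta/S_+$. Maintain weights $w_{s,a}$, initially zero, and estimates $\hat{\mathsf M}_{s,a}$, initially arbitrary. Call $\mathsf M$ *admissible* if
$$\sum_s\max_a\,w_{s,a}\|\mathsf M_{s,a}-\hat{\mathsf M}_{s,a}\|_1\le4\vartheta .$$
Repeat the following round, stopping arbitrarily if no model is admissible.

1. Choose an admissible $\mathsf M$ and a deterministic $\pi$ that maximize $V_{\mathsf M}(\pi)$.
2. Run $\pi$ for $m$ episodes and form the empirical versions $\hat P_s,\hat d_s$ of $P^\pi_s,d^\pi_s$.
3. For each $s$ with $\hat d_s>2w_{s,\pi(s)}+\kappa$, set $w_{s,\pi(s)}=\hat d_s$ and $\hat{\mathsf M}_{s,\pi(s)}=\hat P_s/\hat d_s$. If there is no such $s$, return $\pi$.

**Proposition 2 (Robust Tabular RL).** *For a suitable $m$, the algorithm uses $\tilde O(S_+^3SA/\vartheta^2)$ episodes and returns a $12H\vartheta$-optimal policy with probability at least $1-\delta/2$.*

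*Proof.* A weight exceeds $\kappa$ after its first update, doubles at each later update, and never exceeds one. So there are at most $R_0=1+S_+A(1+\log_2(1/\kappa))$ rounds. Each step has at most $2S$ outcomes. Take $m=\lceil C(S+\ln(S_+R_0/\delta))/\kappa^2\rceil$. Hoeffding's inequality and a union bound over sets of outcomes give $\|\hat P_s-P_s^\pi\|_1\le\kappa$ for all states and rounds, with probability at least $1-\delta/2$. Assume this event.

Let $\mathsf M^\circ_{s,a}$ be the law of the outcome when the *true* state is $s$ and the action is $a$. Couple $\mathsf M^\circ$ with the latent MDP, under an optimal latent policy, until the first wrong label. This gives
$$\max_\pi V_{\mathsf M^\circ}(\pi)\ge V^\star-H\vartheta.\tag{4}$$

Put $b_s=\sum_{s'\ne s}\mathbb P_{x\sim q(\cdot\mid s')}(\hat\phi(x)=s)$, so that $\sum_sb_s\le\vartheta$. Under any policy, label $s$ comes from another state with probability at most $b_s$. When it comes from $s$, the outcome has law $\mathsf M^\circ_{s,\pi(s)}$. Hence
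$$\|P^\pi_s-d^\pi_s\mathsf M^\circ_{s,\pi(s)}\|_1\le2b_s.\tag{5}$$
Every stored estimate therefore satisfies $w_{s,a}\|\hat{\mathsf M}_{s,a}-\mathsf M^\circ_{s,a}\|_1\le2b_s+2\kappa$. Summing over $s$ shows that $\mathsf M^\circ$ is always admissible. By (4), the final pair $(\mathsf M,\pi)$ has $V_{\mathsf M}(\pi)\ge V^\star-H\vartheta$.

In the final round, $d^\pi_s\le2w_{s,\pi(s)}+2\kappa$ for all $s$. By (5) and the admissibility of both models,
$$\sum_s\|P^\pi_s-d^\pi_s\mathsf M_{s,\pi(s)}\|_1\le\sum_s\Big(2b_s+2w_{s,\pi(s)}\|\mathsf M^\circ_{s,\pi(s)}-\mathsf M_{s,\pi(s)}\|_1+4\kappa\Big)\le22\vartheta .$$

Let $F(o)\in[0,H]$ be the reward bit of $o$ plus the value of $\pi$ in $\mathsf M$ from the next label. Telescoping along a real episode gives
$$V(\pi\circ\hat\phi)-V_{\mathsf M}(\pi)=\sum_s\big\langle P^\pi_s-d^\pi_s\mathsf M_{s,\pi(s)},\,F\big\rangle .$$
This identity needs no Markov property. Each signed measure on the right has total mass zero, so the sum has absolute value at most $(H/2)\cdot22\vartheta$. The total loss is at most $12H\vartheta$. ∎

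**Proof of Theorem 2(a).** Apply Theorem 1 with $\vartheta=\varepsilon/(12H)$ and failure probability $\delta/2$. Then apply Proposition 2, using $S_+\le2SH$. ∎

### B.3 Proof of the Lower Bound

**Problem Instance.** Let $B=\lfloor(S-2)/4\rfloor\ge S/9$, and fix $\zeta\in(0,1)$. An instance is indexed by a coordinate $I\in[d]$ and a distribution $p$ on pairs $(k,w)\in[B]\times\{\pm1\}$. The actions are $\pm1$.

- **Step 1** has one state. Action $+1$ leads to $u_{+1}$ or $u_{-1}$ with equal probability. Action $-1$ leads to $u_0$.
- **Step 2** leads to a state $(y,e)$ with $y\in\{0\}\cup([B]\times\{\pm1\})$ and $e\in\{0,1\}$. From $u_b$ with $b=\pm1$, action $a$ gives $e=\mathbf 1\{a=b\}$ and $y=(k,bw)$, where $(k,w)\sim p$. From $u_0$, the bit $e$ is fair. Independently, $y$ is $0$ with probability $1/2$ and otherwise uniform on the remaining values.
- **From step 3 on**, the pair $(y,e)$ stays fixed and the reward is $e$. Earlier rewards are zero.
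- **Emissions** reveal the state, except at $u_{\pm1}$. With probability $1-\zeta$, the state $u_b$ emits a *clear* frame showing $b$. Otherwise it emits an *ambiguous* frame $z\in\{\pm1\}^d$, uniform subject to $z_I=b$.
- **The data policy** plays $+1$ with probability $2\eta$ at step 1, and plays uniformly afterwards.

The $i$th decoder in $\Phi$ reads coordinate $i$ of an ambiguous frame and is correct on all other frames. Each step has at most $4B+2\le S$ states. The states $u_{\pm1}$ have probability $\eta$ each, and every other state has probability at least $1/(16B)\ge\eta$. Finally, $V^\star=H-2$.

**The Prior.** Let $I$ be uniform and put $m_0=\lfloor4n\eta\rfloor$. Independently, draw uniform signs $\sigma_1,\dots,\sigma_B$. The *flat* law is
$$p(k,w)=\frac{1+2\beta w\sigma_k}{2B}.$$
We use it unless $1\le m_0\le B$. In that case we also draw $J=2m_0$ *spikes*, with iid uniform locations in $[B]$, and use the *spiked* law
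$$p(k,w)=\frac{1+2\beta w\sigma_k}{4B}+\frac{n_k}{4J},$$
where $n_k$ counts the spikes at $k$. A draw from this law has a *source*. With probability $1/2$ it comes from the flat law. Otherwise $k$ is the location of a uniformly chosen spike and $w$ is fair.

The laws of $y$ from $u_{+1}$ and $u_{-1}$ are at distance $2\beta$ in the flat case and $\beta$ in the spiked case. Both are at distance at least $1/2$ from its law from $u_0$. At steps $h\ge3$, any other step $t\ge3$ separates distinct states perfectly. So every instance satisfies Assumptions 1–3.

**Informative Videos.** The number of videos through $u_{\pm1}$ is independent of the instance. By Markov's inequality, it is at most $m_0$ with probability at least $1/2$. Condition on its being $m\le m_0$. The other videos and the bits $e$ are independent of the instance and of the remaining data, so we treat them as the learner's randomness.

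Informative video $j$ has a fair sign $b_j$ and an independent pair $(k_j,w_j)\sim p$. The learner sees $k_j$, the product $v_j=b_jw_j$, and the frame at step 2. Note that the $v_j$ are fair signs, independent of $p$ and of all the pairs $(k,w)$.

Let $Q_i$ be the law of these data given $I=i$, averaged over $p$. Let $Q_0$ be obtained by replacing each ambiguous frame with an independent uniform vector. This law does not depend on $i$.

**Lemma 4 (Information in the Videos).** *For each $i$, both $\mathrm{KL}(Q_i\|Q_0)$ and $\mathrm{KL}(Q_0\|Q_i)$ are at most*
$$\mathcal K:=10^4\,\zeta m_0\min\Big\{\beta^2,\ \frac{\beta^4m_0}{B},\ \frac{\beta^4m_0^2}{B^2}\Big\}.$$

*Proof.* First reveal everything except coordinate $i$ of the ambiguous frames. This has the same law under both measures. Then reveal the missing coordinates one at a time. Under $Q_0$ each is fair. Under $Q_i$, the coordinate of video $j$ has conditional mean
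$$\mu_j=v_j\,\mathbb E[w_j\mid k_1,\dots,k_m,\ \text{the signs }w\text{ revealed so far}].$$
Here the revealed sign of a clear video is $vb$, and that of an earlier ambiguous video is $vz_i$. We regard $\mu_j$ as a fixed function of the revealed data under either measure. It always satisfies $|\mu_j|\le2\beta\le1/2$.

For $|\mu|\le1/2$, the divergence between a fair sign and a sign of mean $\mu$ is at most $\mu^2$ in both directions. There are $\zeta m$ ambiguous frames in expectation. By the chain rule, it suffices to bound $\mathbb E\mu_j^2$ by $10^4$ times the displayed minimum, under both measures and for each pattern of ambiguous frames.

Let $r$ be the number of videos $j'\neq j$ with $k_{j'}=k_j$. Its law is the same under both measures. Put $a=\operatorname{artanh}(2\beta)\le3\beta$.

*Flat case.* Bayes' rule gives $|\mu_j|=2\beta|\tanh(aX)|$, where $X$ is the sum of the revealed signs at $k_j$. Given $\sigma$ and all the $k$'s, these signs are independent with means of magnitude at most $2\beta$, under either measure. Therefore
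$$\mathbb E[\tanh^2(aX)\mid k_1,\dots,k_m]\le\min\{1,\,9\beta^2(r+4\beta^2r^2)\}\le45\beta^2r,$$
where the last step considers $\beta^2r\le1$ and $\beta^2r>1$ separately. Since $\mathbb Er\le m_0/B$, we get $\mathbb E\mu_j^2\le\min\{4\beta^2,180\beta^4m_0/B\}$. This suffices when $m_0>B$. The case $m_0=0$ is trivial.

*Spiked case.* Let $Z$ list the pairs $(k,w)$ of all videos other than $j$. Fix a value $k$ that occurs $r$ times in $Z$. Then
$$\mathbb E[w_j\mid Z,k_j=k]=\frac{\beta\,\mathbb E[\sigma_k\mid Z]/B}{1/(2B)+\mathbb E[n_k\mid Z]/(2J)}.\tag{6}$$
Flipping $\sigma_k$ changes the likelihood of $Z$ by a factor of at most $e^{2ar}$. Hence $|\mathbb E[\sigma_k\mid Z]|\le\tanh(ar)\le3\beta r$.

Suppose $r\ge1$, and choose a video in $Z$ located at $k$. Condition further on $\sigma$ and on the sources of the other videos in $Z$. At least $J/2$ spikes are unused by those videos. Before the chosen pair is revealed, their locations are still uniform. The probability of producing the chosen pair from an unused spike is thus at least
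$$\frac J2\cdot\frac1{2J}\cdot\frac1{2B}=\frac1{8B}.$$
The probability of producing it from the flat source is at most $3/(8B)$. So its source is a spike with posterior probability at least $1/4$. It follows that $\mathbb E[n_k\mid Z]\ge1/4$.

Consequently, (6) has magnitude at most $48\beta^2rm_0/B$ for every $Z$, including when $r=0$. Averaging over the unrevealed signs gives the same pointwise bound on $|\mu_j|$.

It remains to bound $\mathbb Er^2$. Given the sources and locations of one or two videos, a further video reuses one of their spikes with probability at most $1/J$. Otherwise its location is uniform. With $\nu=1/J+1/B$, two specified videos thus share a location with probability at most $\nu$, and three with probability at most $\nu^2$. Since $m_0\nu\le3/2$,
$$\mathbb Er^2\le m_0\nu+(m_0\nu)^2\le4 .$$
Hence $\mathbb E\mu_j^2\le10^4\beta^4m_0^2/B^2$. For $m_0\le B$, this corresponds to the smallest of the three terms. ∎

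**Proof of Theorem 3.** Suppose $n\le c\,\mathsf n(\Lambda)$ with $\Lambda=\ln(d/\delta)/\zeta$. Then $m_0$ is at most $12c$ times one of
$$\Lambda/\beta^2,\qquad\sqrt{S\Lambda}/\beta^2,\qquad S^{2/3}\Lambda^{1/3}/\beta^{4/3}.$$
Use the corresponding term of Lemma 4, together with $B\ge S/9$. For small enough $c$ this gives $\mathcal K\le\frac1{16}\ln(d/\delta)$.

*A compact encoder retains few coordinates.* Let $\phi$ be the learner's encoder, and let $z$ be uniform on $\{\pm1\}^d$. Call $i$ *readable* if some function of $\phi(z)$ equals $z_i$ with probability at least $3/4$. By Fano's inequality, $\phi(z)$ then carries at least $1/8$ nat of information about $z_i$. The coordinates are independent, so these mutual informations sum to at most the entropy of $\phi(z)$, which is at most $\sqrt d/8$. Hence at most $\sqrt d$ coordinates are readable.

*The true coordinate is often lost.* Let $\rho$ be the probability that $I$ is unreadable. Let $\rho_0$ be the same probability when the data are drawn from $Q_0$, independently of $I$. Then $1-\rho_0\le d^{-1/2}$. The binary divergence satisfies $\mathrm{kl}(x\|y)\ge x\ln(1/y)-\ln2$. Lemma 4 and data processing, in the two directions, give
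$$\tfrac12(1-\rho)\ln d\le\mathcal K+\ln2,\qquad\tfrac12\ln(1/\rho)\le\mathcal K+\ln2 .$$

If $d\ge1/\delta$, then $\mathcal K\le\frac18\ln d$. The first inequality and $d\ge256$ give $\rho\ge1/2>2\delta$. If $d<1/\delta$, then $\mathcal K\le\frac18\ln(1/\delta)$ and $\delta<1/256$. The second inequality gives $\rho\ge\delta^{1/4}/4>2\delta$.

Removing the conditioning on $m\le m_0$ loses at most a factor of two. So on some instance, $I$ is unreadable with probability greater than $\delta$.

*Consequences.* When $b$ is fair, an ambiguous frame is uniform on $\{\pm1\}^d$. If $I$ is unreadable, every rule that predicts $b$ from the encoded frame therefore errs with probability greater than $\zeta/4$.

For (a), take $\zeta=4\vartheta$. Given an injective $\alpha$, predict $+1$ exactly when the label is $\alpha(u_{+1})$. Every mistake of this rule is a decoding error. Hence one of $u_{\pm1}$ has error greater than $\vartheta$.

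For (b), take $\zeta=8\varepsilon/H$. Before the second action, the encoded frame is the policy's only information about $b$. Starting with action $+1$ thus loses more than $(H-2)\zeta/4\ge\varepsilon$. Starting with $-1$ loses $(H-2)/2>\varepsilon$.

In both parts, the numerical factor in $\zeta$ is absorbed into $c$, since $\mathsf n(\Lambda/8)\ge\mathsf n(\Lambda)/8$. ∎

### B.4 A Fast Rate for Forward Modeling

**Proof of Proposition 1.** Forward modeling samples a frame $x$ at a uniform step in $[H]$ and an offset $k$. It fits $(\hat f,\hat\phi)\in\mathcal F\times\Phi$ by maximum likelihood to the frame $k$ steps later. Let $P_{s,k}$ be the law of that frame given the state $s$. The maximum likelihood bound stated in Appendix B.1 of Misra et al. (2024) gives, with probability at least $1-\delta$,
$$\mathbb E_{x,k}\,\mathrm{TV}^2\big(P_{\phi^\star(x),k},\hat f(\cdot\mid\hat\phi(x),k)\big)\le\Delta^2:=\frac Cn\ln\frac{|\mathcal F||\Phi|}\delta .$$

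For each label $j$, let $\sigma(j)$ be a state minimizing $\mathbb E_k\mathrm{TV}(P_{s,k},\hat f(\cdot\mid j,k))$. By the triangle inequality, every other state is at distance at least $\beta_{\rm for}/2$ in this sense. Jensen's and Markov's inequalities give
$$\mathbb P\big(\sigma(\hat\phi(x))\ne\phi^\star(x)\big)\le4\Delta^2/\beta_{\rm for}^2 .$$
Each state has probability at least $\eta/H$, so the per-state errors sum to at most $4H\Delta^2/(\eta\beta_{\rm for}^2)$. If this is below one, $\sigma$ is onto. There are $|\mathcal S|$ labels, so $\sigma$ is a bijection, and we take $\alpha=\sigma^{-1}$. ∎
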